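# Nearly Optimal Regret for Sparse Choice Models via Online Spanners

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an online algorithm for the conditional logit model with $n$ item parameters that has regret $\tilde O(n)$ and spends $\tilde O(k)$ time on a round with $k$ alternatives. Both bounds are optimal up to logarithmic factors. The choice sets, the real-valued item features and the outcomes may be selected by an adversary who sees the algorithm's state, and the model may include a few dense covariates. The same guarantees hold for linear and logistic regression with two sparse features per example. The algorithm is per-coordinate gradient descent in a redundant coordinate system that is built online.

## 1 Introduction

Many prediction problems have millions of parameters, of which each example involves only a few. Gradient descent suits such problems because an update costs no more than reading the example. Its regret over $T$ rounds, however, can be of order $\sqrt{nT}$ even for losses that permit regret of order $n\log T$.

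The standard ways to obtain the better rate, such as Online Newton Step [16] and online ridge regression [4, 27], maintain an $n\times n$ matrix. Its inverse is dense even when the data are sparse. Shamir and Szpankowski [23] describe the resulting gap: methods with optimal regret are infeasible on large sparse problems, and the diagonal approximations used in their place give up the guarantee. This raises the question of whether nearly optimal regret is possible at nearly the cost of a gradient step.

We show that it is possible for discrete choice among any number of alternatives (Theorem 5), and for regression with two sparse features of arbitrary values (Theorem 4). The time bounds hold on every round, with no preprocessing and no additive term polynomial in $n$. The regret bounds hold with high probability against an adaptive adversary. In the choice model, they depend only logarithmically on the number of alternatives and polynomially on the range of the utilities.

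The algorithm occasionally turns an example into a new coordinate with its own learning rate. It writes each later example as a short combination of these coordinates and updates only those. The curvature of the loss pays for the new coordinates, and a combinatorial argument shows that few are needed. We have not optimized the logarithmic factors, which are large. For regression with three or more sparse features we obtain only a weaker time bound (§5.2).

### 1.1 Background and notation

Feature vectors lie in $\mathbb R^D$, where $D=n+d$. The first $n$ coordinates are *sparse* and the last $d$ are *dense*. Let $\mathcal A$ be the set of vectors of Euclidean norm at most 2 with at most two nonzero sparse coordinates. Fix $B,R\ge1$ and $T\ge2$.

In the **regression problem**, the learner sees $a_t\in\mathcal A$, predicts $p_t\in[-B,B]$, and then sees a loss $f_t$. Each $f_t$ is differentiable and 1-strongly convex on $[-B,B]$, with $|f_t'|\le G$ there. A comparator $u$ is *admissible* if $\|u\|\le R$ and $|a_t\cdot u|\le B$ for all $t$. Its loss is $f_t(a_t\cdot u)$.

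In the **choice problem** [21], the learner sees vectors $\phi_{t,1},\dots,\phi_{t,k_t}$, where $k_t\le k$. Each has norm at most 1 and at most one nonzero sparse coordinate. The learner outputs a distribution $\pi_t$, sees the chosen alternative $y_t$, and loses $-\ln\pi_t(y_t)$. A comparator $u$ assigns probabilities proportional to $\exp(\phi_{t,i}\cdot u)$. It is admissible if $\|u\|\le R$ and $|(\phi_{t,i}-\phi_{t,i'})\cdot u|\le B$ for all $t,i,i'$. The case $k=2$ includes logistic regression with two sparse features.

In both problems, regret is the learner's total loss minus that of the best admissible comparator. The adversary sees everything except the learner's future random draws. Arithmetic, exponentials, logarithms and random draws take unit time.

Given a failure probability $\delta\in(0,1)$, and taking $k=2$ for regression, we put
$$
K=\lceil\log_2T\rceil,\qquad L=\ln\frac{5(D+1)(T+1)k}{\delta},\qquad \rho=\frac{2^{-K}}R .
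$$
Note that $K\le 2L$. The notation $\tilde O$ hides factors polynomial in $L$ and $\log R$.

When $R\ge\sqrt n$ and $T/n$ exceeds a constant, regret $\Omega(n\log(T/n))$ is unavoidable in the choice problem. Splitting the items into disjoint pairs gives $\lfloor n/2\rfloor$ separate Bernoulli problems with log-odds in $[-1,1]$, and each has minimax regret $\frac12\ln m-O(1)$ over $m$ rounds [22].

## 2 Motivations

A learning rate for each parameter can express how well that parameter is known. It cannot express that one combination of parameters is known much better than another.

### 2.1 A motivating application

A retailer predicts which of the displayed products a customer will buy. Each product has its own parameter, and a few covariates such as price have shared coefficients. Suppose that two product lines have long been displayed separately. Differences within each line are then known precisely, while the offset between the lines is unknown.

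When the lines first appear together, the offset must be learned quickly. Small learning rates move it too slowly, and large ones disturb the differences that are already known. A single extra coordinate for the offset would resolve the conflict, but the learner has to discover which coordinates to add.

### 2.2 A bad example for per-coordinate learning rates

The conflict already arises with two active features and the squared loss $f_t(p)=\frac12(p-y_t)^2$.

**Theorem 1.** *Let $n$ and $N=T/n$ be even. Suppose a learner predicts $p_t=a_t\cdot x_t$ and updates $x_{t+1,i}=x_{t,i}-\eta_{t,i}(p_t-y_t)a_{t,i}$, where each sequence $\eta_{1,i},\eta_{2,i},\dots$ is non-negative and non-increasing. An adversary using features in $\mathcal A$ and labels $\pm1$ can force regret $\sqrt{nT}/32$ against a comparator in $[-\frac12,\frac12]^n$.*

The rates may depend on the data, so the theorem covers the diagonal schedules of [11, 24]. The proof adapts the two-phase construction that Streeter and McMahan [24] used against global learning rates.

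*Proof.* Devote $2N$ rounds to each of $n/2$ disjoint pairs of coordinates, and consider the pair $\{1,2\}$. For $N$ rounds, present $e_1+e_2$ with a label satisfying $y_tp_t\le0$. For the next $N$ rounds, present $e_1-e_2$ with a constant label $y$ whose product with the first prediction of this phase is non-positive. Compare with $u_1=-u_2=y/2$.

Within each phase, $p_{t+1}=p_t-s_t(p_t-y_t)$, where $s_t=\eta_{t,1}+\eta_{t,2}$. Let $s$ be the last value of $s_t$ in the first phase. In that phase, round $t$ contributes at least $|p_t|$ to the regret, and $|p_t|+|p_{t+1}|\ge s$. The phase therefore contributes at least $Ns/2$.

In the second phase the comparator has zero loss. If $s\le N^{-1/2}$, the learner's error after $j$ steps is at least $1-js$, so it loses at least $1/8$ on at least $\sqrt N/2$ rounds. Whatever the value of $s$, the pair contributes at least $\sqrt N/16$. ∎

## 3 Short Representations using Online Spanners

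We need a way to express examples in terms of a few earlier ones. A **spanner** with parameters $(S,\Lambda,\tau)$ for a set of vectors is a deterministic data structure that holds a list $b_1,b_2,\dots$. Initially the list consists of the *seeds* $\rho e_1,\dots,\rho e_D$. There are two operations, each taking time at most $\tau$.

- A *query* on $a$ leaves the state unchanged. It either fails or returns the nonzero entries of a vector $c$ with $a=\sum_jc_jb_j$ and $\|c\|^2\le\Lambda$.
- An *insertion* appends $a$ to the list. It is allowed only when a query on $a$ fails.

Every sequence of allowed operations must contain at most $S$ insertions. We take $S,\Lambda\ge1$. Records are kept in balanced search trees and created on first use, so no initialization is needed.

### 3.1 A spanner for graphs

We begin with the analogous structure for graphs, in which a query on two nodes asks for a walk between them along inserted edges. The construction is an online form of superclustering [12]; see also [13].

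**Lemma 1.** *On $N\ge4$ nodes there is such a structure that allows $O(N\log\log N)$ insertions, returns walks of length at most $2(1+\log_2N)^3$, and takes time polylogarithmic in $N$ per operation.*

*Proof.* We maintain clusters in layers $j=0,1,\dots$, each cluster having a center node. The clusters of layer 0 are the single nodes. A cluster of layer $j+1$ is the union of its children in layer $j$. Each cluster has at most one parent, which never changes once assigned. Separately, a cluster may be *reserved* by at most one cluster of the next layer.

For a query, take the highest layer $j$ in which both nodes belong to clusters, say $C$ and $C'$. The query succeeds if $C=C'$ or if a *link* between them has been recorded.

Otherwise one of the two clusters, say $C$, has no parent. An insertion records the new edge as a link from $C$ to $C'$, owned by $C$. When $C$ owns $d_j=2^{2^j}$ links, it acquires a parent as follows.

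- If one of these $d_j$ neighbors is reserved, $C$ becomes a child of the cluster that reserved it.
- Otherwise $C$ *founds* a cluster of layer $j+1$ with the same center and becomes its child. The new cluster reserves all $d_j$ neighbors.

Reserved sets are disjoint, so by induction layer $j$ has at most $2N/d_j$ clusters. It therefore has at most $2N$ links, and it is empty unless $2^j\le1+\log_2N$. This bounds the number of insertions.

Suppose every member of a layer-$j$ cluster has a walk of length at most $R_j$ to its center. A member of a layer-$(j+1)$ cluster reaches the founder's center by crossing at most its own child cluster, one reserved cluster and two links. We may thus take $R_0=0$ and $R_{j+1}=5R_j+2$, giving $R_j=(5^j-1)/2$. A successful query has a walk of length at most $4R_j+1\le2\cdot8^j$, and the same recursion constructs it in polylogarithmic time.

It remains to spread out the $O(d_j)$ steps needed to scan and reserve neighbors. While this work is pending, let all queries fail, and let each insertion ignore its edge and perform one pending step. The total work is proportional to the number of links, so the number of insertions grows by a constant factor. ∎

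### 3.2 A spanner for feature vectors

**Theorem 2.** *The set $\mathcal A$ has a spanner with $S=\tilde O(n+d)$, $\Lambda=\tilde O(1+d)$ and $\tau=\tilde O(1+d^2)$.*

*Proof.* A query passes through three stages, each of which subtracts a combination of stored vectors. The query fails if a stage fails, and an insertion updates that stage.

*Stage 1 leaves at most one sparse coordinate.* If $a$ already has this property, do nothing. If one of its two sparse entries has magnitude below $\rho$, remove it using a seed with coefficient of magnitude at most 1.

For the remaining case, divide $[-2,-\rho]\cup[\rho,2]$ into $O(M\log(1/\rho))$ buckets, within each of which all ratios lie in $[e^{-1/M},e^{1/M}]$. Apply Lemma 1 to the $N=O(nM\log(1/\rho))$ nodes of the form (coordinate, bucket). We can choose $M=O(\log^3(2+n\log(1/\rho)))$ so that all returned walks have length at most $M$.

A vector with sparse part $\alpha e_i-\beta e_{i'}$ corresponds to the edge from ($i$, bucket of $\alpha$) to ($i'$, bucket of $\beta$). Suppose the query on these nodes returns a walk of length $m$. Up to sign, its $s$th edge is a stored vector with sparse part $\alpha_se_{i_{s-1}}-\beta_se_{i_s}$, where $i_0=i$ and $i_m=i'$. Here $\alpha$ and $\alpha_1$ share a bucket, as do $\beta_s$ and $\alpha_{s+1}$. Subtract these signed vectors with coefficients
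$$
\gamma_1=\alpha/\alpha_1,\qquad\gamma_{s+1}=\gamma_s\beta_s/\alpha_{s+1}.
$$
Each $\gamma_s$ lies in $(0,e]$. The sparse parts telescope, leaving a remainder $a'$ with sparse part $(\gamma_m\beta_m-\beta)e_{i'}$ and norm $O(M)$.

*Stage 2 removes the last sparse coordinate.* For each $i\le n$, keep an *anchor* whose only nonzero sparse coordinate is $i$. Initially it is $\rho e_i$. Suppose $a'_i\ne0$. If $|a'_i|$ is at most twice the magnitude of the anchor's $i$th entry, cancel $a'_i$ using the anchor. Otherwise fail, and on insertion make $a'$ the anchor. Each anchor is replaced $O(\log(M/\rho))$ times. The remainder $a''$ is supported on the dense coordinates and has norm $O(M)$.

*Stage 3 removes the dense coordinates*, using determinant doubling as in [3]. It is omitted if $d=0$. Keep a list of vectors $z_j\in\mathbb R^d$, initially the $d$ dense seeds, and let $A=\sum_jz_jz_j^\top$. Then
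$$
a''=\sum_j(z_j^\top A^{-1}a'')\,z_j ,
$$
and the squares of these coefficients sum to $a''^\top A^{-1}a''$. Succeed if this number is at most 1. Otherwise fail, and on insertion append $a''$, which more than doubles $\det A$. After $m$ such insertions,
$$
2^m\rho^{2d}\le\det A\le\big(\rho^2+O(mM^2/d)\big)^d ,
$$
so $m=O(d\log(M/\rho))$.

Adding the three insertion counts gives $S$. With every anchor and every $z_j$ we store its expression in terms of inserted vectors and seeds. This expression has $O(M)$ terms and $\ell_1$ norm $O(M)$. The coefficients of stage 3 have $\ell_1$ norm $\tilde O(\sqrt d)$, so after substitution $\|c\|^2\le\|c\|_1^2=\tilde O(1+d)$. Maintaining $A^{-1}$ by rank-one updates gives the time bound. ∎

## 4 Regret Bounds using a Growing Dictionary

### 4.1 The dictionary

Fix a spanner with parameters $(S,\Lambda,\tau)$ and a number $h\in(0,1]$. Let
$$
J=\lceil27\Lambda L\rceil,\qquad\theta=\Lambda/J\le\frac1{27L}.
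$$
The dictionary has levels $0,\dots,K$. Level 0 is one copy of the spanner, whose entries have weight $J$. Each level $\ell\ge1$ consists of $J$ copies, whose entries have weight $2^\ell$. Entries of different copies are distinct.

Entry $j$ has a vector $b_j$, a weight $w_j$, and two estimates $x_j,v_j$ of the number $\bar u_j=b_j\cdot u$. We use $x$ to predict and $v$ to initialize new entries. For seeds and entries of level 0, both estimates start at zero. Write $x_j^0$ for the initial value of $x_j$, and let $\|c\|_*^2=\sum_jc_j^2/w_j$.

**Algorithm 1** (Dictionary operations)

> **Represent**$(a)$
> 1. Query level 0. If the query fails, insert $a$ there and take the new entry, with coefficient 1, as the answer.
> 2. Let $\ell(a)$ be the largest $\ell\in\{0,\dots,K\}$ such that every spanner on levels $1,\dots,\ell$ succeeds on $a$.
> 3. Return the average of the answers given on level $\ell(a)$.
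>
> **Step**$(g)$
> 1. Set $x_j\leftarrow x_j-g_j/w_j$ wherever $g_j\ne0$.
>
> **Refine**$(a,p)$
> 1. Let $c=\text{Represent}(a)$, $\ell=\ell(a)$ and $z=c\cdot v$.
> 2. Set $v_j\leftarrow v_j-h(z-p)c_j/w_j$ wherever $c_j\ne0$.
> 3. If $\ell<K$, then with probability $h2^{-\ell}/16$ insert $a$ into a spanner on level $\ell+1$ that fails on it. Both estimates of the new entry start at $z$.

Represent and Refine take time $\tilde O(KJ\tau)$. The function $\ell(\cdot)$ changes only in the last line of Refine. The vector $c$ returned by Represent$(a)$ satisfies
$$
c\cdot\bar u=a\cdot u,\qquad\|c\|_*^2\le r(a):=\theta\,2^{-\ell(a)}. \tag{1}
$$

Step is gradient descent with learning rate $1/w_j$ on coordinate $j$. As in [24], we bound its regret by summing over one-dimensional problems, which here begin at different times.

**Lemma 2.** *For any sequence of operations and any $u$, with $x$ evaluated just before each call to Step,*
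$$
\sum_{\text{calls to Step}}\Big(g\cdot(x-\bar u)-\tfrac12\|g\|_*^2\Big)\le\frac12\sum_jw_j(x_j^0-\bar u_j)^2 .
$$

*Proof.* A call decreases $\frac12w_j(x_j-\bar u_j)^2$ by exactly $g_j(x_j-\bar u_j)-g_j^2/(2w_j)$. Sum over the calls made after entry $j$ is created, and then over $j$. ∎

The next theorem controls both costs in Lemma 2. Part (i) shows that the effective learning rates $r(a)$ have a small sum. Part (ii) shows that the cost of all the new coordinates is covered by a sum of squares, which the curvature of the loss will supply.

**Theorem 3.** *Consider an adaptively chosen sequence of operations with at most $T$ calls Refine$(a_t,p_t)$, and let $r_t$ be the value of $r(a_t)$ when the call is made. With probability at least $1-2\delta/5$, both of the following hold.*

*(i) $h\sum_tr_t\le3JS$.*

*(ii) For every $u$ such that $\|u\|\le R$ and $|a\cdot u|\le B$ for all $a$ passed to Represent,*
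$$
\sum_jw_j(x_j^0-\bar u_j)^2\le5JSB^2+h\sum_t(a_t\cdot u-p_t)^2 .
$$

*Proof.* If $\xi_t\in[0,1]$ are adapted random variables with conditional means $\mu_t$, then $\exp\sum_t(\mu_t/2-\xi_t)$ is a supermartingale. Hence, except with probability $e^{-L}\le\delta/5$,
$$
\sum_t\mu_t\le2\Big(\sum_t\xi_t+L\Big). \tag{2}
$$
Apply this to the insertions in line 3 of Refine, of which there are at most $KJS$. Calls with $\ell=K$ contribute at most 1 to $\sum_t2^{-\ell(a_t)}$. Thus
$$
h\sum_tr_t\le\theta\big(32(KJS+L)+1\big)\le34\Lambda KS\le3JS,
$$
which is (i).

For (ii), let $P(u)=\sum_jw_j(b_j\cdot u)^2$, summed over all seeds and all current entries of level 0. This form only grows. For $u$ as in the statement,
$$
P(u)\le J2^{K+1}\rho^2R^2+JSB^2\le2JSB^2. \tag{3}
$$
Let $P_0$ be its initial value and $P_t$ its value after line 1 of the $t$th call to Refine. Let $z_t$ be the value of $z$ in that call. Let $\omega_t$ be the weight of the entry inserted in line 3, or zero if there is none. Define the following quadratic forms in $(u,s)\in\mathbb R^{D+1}$:
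$$
\begin{aligned}
Q_t&=h\sum_{i\le t}(a_i\cdot u-sp_i)^2,&\qquad F_t&=h\sum_{i\le t}(a_i\cdot u-sz_i)^2,\\
H_t&=\sum_{i\le t}\omega_i(a_i\cdot u-sz_i)^2,&\qquad\Psi&=\sum_jw_j(b_j\cdot u-sv_j)^2 .
\end{aligned}
$$
At $s=1$, the left side of (ii) is the final value of $P+H$.

Line 2 of Refine is a least-mean-squares step, and we use the usual calculation for such steps [8]. Since $h\|c\|_*^2\le1$, it changes $\Psi$ by
$$
2hs(z-p)(a\cdot u-sz)+h^2s^2(z-p)^2\|c\|_*^2\le h(a\cdot u-sp)^2-h(a\cdot u-sz)^2 .
$$
Each new entry adds to $\Psi$ exactly what it adds to $P$ or $H$. Therefore, writing $\Psi_t$ for the value of $\Psi$ just before line 2 of the $t$th call,
$$
\Psi_t\preceq P_t+Q_{t-1}-F_{t-1}+H_{t-1},\qquad F_t\preceq P_t+Q_t+H_t . \tag{4}
$$
The second inequality holds because $\Psi\succeq0$ after the call.

Let $V_t=s^2+P_t+Q_t+F_t$. This form is positive definite and is determined before the random draw of the $t$th call. We claim that, except with probability $\delta/5$,
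$$
H_t\preceq V_t/3\quad\text{for all }t. \tag{5}
$$
Set $X_t=H_t-H_{t-1}$ if (5) holds at all earlier times, and $X_t=0$ otherwise. In the first case, Cauchy–Schwarz, (1) and (4) give
$$
X_t\preceq2^{\ell+1}\|c\|_*^2\,\Psi_t\preceq2\theta\,\Psi_t\preceq2\theta\cdot\tfrac43V_t\preceq3\theta V_t .
$$
The conditional mean of $X_t$ is at most $(F_t-F_{t-1})/8\preceq(V_t-V_{t-1})/8$. Lemma 3 (below), with $\varepsilon=3\theta$, now shows that $\sum_{i\le t}X_i\preceq V_t/3$ for all $t$, except with probability $(D+1)(T+1)e^{-L}\le\delta/5$. On this event (5) follows by induction.

Combining (4) and (5) at $s=1$ gives $H_t\le\frac12+P_t+Q_t$. Together with (3), this proves (ii). ∎

The lemma we used is a matrix Chernoff bound whose normalization changes adaptively. Goranci et al. [15] prove a Freedman-type inequality for the same purpose. We include a short proof of the form needed here.

**Lemma 3.** *Let $0\prec V_0\preceq\dots\preceq V_T$ be predictable $m\times m$ matrices, and let $X_1,\dots,X_T$ be adapted. Suppose that $0\preceq X_t\preceq\varepsilon V_t$ and $\mathbb E_{t-1}X_t\preceq(V_t-V_{t-1})/8$. Then $\sum_{i\le t}X_i\preceq V_t/3$ for all $t$, except with probability $m(T+1)e^{-1/(9\varepsilon)}$.*

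*Proof.* Put
$$
W_t=\varepsilon^{-1}V_t^{-1/2}\Big(\sum_{i\le t}X_i\Big)V_t^{-1/2},\qquad Y=\varepsilon^{-1}V_t^{-1/2}X_tV_t^{-1/2},\qquad C=V_t^{-1/2}V_{t-1}^{1/2}.
$$
Then $W_t=CW_{t-1}C^\top+Y$, with $\|C\|\le1$ and $0\preceq Y\preceq I$. For $\lambda=(e-1)/(8\varepsilon)$,
$$
\log\mathbb E_{t-1}e^Y\preceq(e-1)\,\mathbb E_{t-1}Y\preceq\lambda(I-CC^\top).
$$
For a fixed symmetric matrix $Z$ and a random symmetric matrix $Y$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{Z+Y}\le\operatorname{tr}\exp(Z+\log\mathbb Ee^Y)$ [26, Corollary 3.3]. Hence
$$
\mathbb E_{t-1}\operatorname{tr}e^{W_t}\le\operatorname{tr}\exp\big(CW_{t-1}C^\top+\lambda(I-CC^\top)\big).
$$
Let $q$ be a unit eigenvector of the matrix in the last exponent. Its eigenvalue is
$$
(C^\top q)^\top W_{t-1}(C^\top q)+\lambda\big(1-\|C^\top q\|^2\big),
$$
a convex combination of $\lambda$ and the eigenvalues of $W_{t-1}$. Its exponential is therefore at most $q^\top Ce^{W_{t-1}}C^\top q+e^\lambda$. Summing over an eigenbasis gives
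$$
\mathbb E_{t-1}\operatorname{tr}e^{W_t}\le\operatorname{tr}e^{W_{t-1}}+me^\lambda .
$$
Thus $\operatorname{tr}e^{W_t}+(T-t)me^\lambda$ is a non-negative supermartingale with initial value at most $m(T+1)e^\lambda$. A violation of the conclusion makes it exceed $e^{1/(3\varepsilon)}$. Since $\frac13-\frac{e-1}8>\frac19$, the maximal inequality completes the proof. ∎

### 4.2 Regression

Set $h=1$. On round $t$, let $c=\text{Represent}(a_t)$ and $m=c\cdot x$, and predict the point $p_t$ of $[-B,B]$ nearest to $m$. Let $\gamma=f_t'(p_t)$ if $f_t'(p_t)(p_t-m)\le0$, and let $\gamma=0$ otherwise. This is a standard way of handling a constraint (compare [10]). Then call Step$(\gamma c)$ and Refine$(a_t,p_t)$.

**Theorem 4.** *With probability at least $1-\delta$, the regret is at most $\frac12JS(5B^2+3G^2)$. With the spanner of Theorem 2, this is*
$$
\tilde O\big((n+d)(1+d)(B^2+G^2)\big),
$$
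*and every round takes time $\tilde O((1+d)^3)$.*

*Proof.* Let $u$ be admissible and $q=a_t\cdot u$. We have $f_t'(p_t)(p_t-q)\le\gamma(m-q)$. In the first case of the definition of $\gamma$ this is immediate. In the second case $m$ was clipped, so $p_t-q$ is zero or has the sign of $m-p_t$, and the left side is non-positive. Strong convexity and (1) give
$$
f_t(p_t)-f_t(q)\le\Big(\gamma c\cdot(x-\bar u)-\tfrac12\|\gamma c\|_*^2\Big)+\tfrac12G^2r_t-\tfrac12(q-p_t)^2 .
$$
Sum over $t$ and apply Lemma 2 and Theorem 3. The sums of squares cancel. ∎

### 4.3 Choice among many alternatives

Two difficulties arise with many alternatives. First, we cannot afford to represent all pairs, so we measure each alternative against one *pivot*. The pivot should be typical of the predicted distribution, which in turn depends on the pivot. We break this circle with a preliminary prediction. If the two predictions disagree, their difference gives a step that approaches every comparator, and this progress pays for the round.

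Second, the adversary may choose an unlikely alternative, along which the loss has little curvature. We offset this by adding a small bonus to each score, in the spirit of the improper learners of [2, 17].

Set $h=1/(36B)$. All differences $\phi_i-\phi_{i'}$ below lie in $\mathcal A$.

**Algorithm 2** (One round of the choice problem)

> 1. Let $\hat c_i=\text{Represent}(\phi_i-\phi_1)$, $\hat m_i=\hat c_i\cdot x$ and $\hat\pi=\operatorname{softmax}(\hat m)$.
> 2. Draw $\lceil2L\rceil$ candidates independently from $\hat\pi$. Let the pivot $i^*$ be a candidate minimizing $\sum_i\hat\pi_i\,r(\phi_i-\phi_{i^*})$.
> 3. Let $c_i=\text{Represent}(\phi_i-\phi_{i^*})$, $m_i=c_i\cdot x$ and $\beta_i=r(\phi_i-\phi_{i^*})$.
> 4. If some $|m_i|>B+1$, let $c=\pm c_i$. Otherwise, if some $|m_i-\hat m_i+\hat m_{i^*}|>1$, let $c=\pm(c_i-\hat c_i+\hat c_{i^*})$. In either case choose the sign so that $c\cdot x>0$, predict uniformly, call Step$((2\ln k_t)\,c)$, and end the round.
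> 5. Predict $\pi=\operatorname{softmax}(p)$, where $p=m+\beta$. Observe $y$ and call Step$(\sum_i\pi_ic_i-c_y)$.
> 6. Draw $i,i'$ independently from $\pi$ and call Refine$(\phi_i-\phi_{i'},\,p_i-p_{i'})$.

**Theorem 5.** *With probability at least $1-\delta$, Algorithm 2 has regret $O(JSB^2)$. With the spanner of Theorem 2, this is*
$$
\tilde O\big((n+d)(1+d)B^2\big),
$$
*and round $t$ takes time $\tilde O(k_t(1+d)^3)$.*

*Proof.* A round performs $O(k_tL)$ evaluations of Represent or $r(\cdot)$, which gives the time bound.

Let $u$ be admissible. None of the probabilistic events below depends on $u$. Each round makes one call Step$(g)$, and we write $\Gamma_t=g\cdot(x-\bar u)-\frac12\|g\|_*^2$ for its term in Lemma 2.

*Rounds that end at line 4.* We have $|c_i\cdot\bar u|\le B$ and $(c_i-\hat c_i+\hat c_{i^*})\cdot\bar u=0$. In either case, therefore, $c\cdot(x-\bar u)\ge1$ and $\|c\|_*^2\le9\theta$. It follows that
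$$
\Gamma_t\ge2\ln k_t-18\theta\ln^2k_t\ge\ln k_t ,
$$
which bounds the regret of the round.

*The remaining rounds.* Call these rounds *ordinary*. Put $q_i=(\phi_i-\phi_{i^*})\cdot u$ and $\Delta=q-p$, and let $\sigma_t^2$ be the variance of $\Delta$ under $\pi$. By Taylor's formula, the regret of the round is
$$
(\pi-e_y)\cdot(p-q)-\int_0^1(1-\lambda)\operatorname{Var}_{\operatorname{softmax}(p+\lambda\Delta)}(\Delta)\,d\lambda .
$$
We bound the integral as in [5]. Since $|p_i|\le B+\frac32$, the entries of $p$ differ by at most $5B$, and those of $\Delta$ by at most $6B$. Hence $\operatorname{softmax}(p+\lambda\Delta)\ge e^{-6B\lambda}\pi$ entrywise, and the variance in the integral is at least $e^{-6B\lambda}\sigma_t^2$. The integral is therefore at least
$$
\frac{6B-1}{(6B)^2}\,\sigma_t^2\ge\frac{\sigma_t^2}{12B}.
$$
For $g=\sum_i\pi_ic_i-c_y$, equation (1) and convexity give
$$
g\cdot(x-\bar u)=(\pi-e_y)\cdot(m-q),\qquad\tfrac12\|g\|_*^2\le\pi\cdot\beta+\beta_y .
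$$
Also $(\pi-e_y)\cdot(p-m)=\pi\cdot\beta-\beta_y$. The terms $\beta_y$ cancel, and the regret of the round is at most
$$
\Gamma_t+2\,\pi\cdot\beta-\frac{\sigma_t^2}{12B}. \tag{6}
$$

*The sum of the bonuses.* By Markov's inequality, each candidate in line 2 has objective at most $2\sum_{i,i'}\hat\pi_i\hat\pi_{i'}r(\phi_i-\phi_{i'})$ with probability at least $\frac12$. The pivot thus meets this bound on every round, except with probability $T2^{-2L}\le\delta/5$.

On an ordinary round $|p_i-\hat m_i+\hat m_{i^*}|\le\frac32$, so $e^{-3}\le\pi_i/\hat\pi_i\le e^3$. Consequently
$$
\pi\cdot\beta\le2e^9\sum_{i,i'}\pi_i\pi_{i'}\,r(\phi_i-\phi_{i'}).
$$
The last sum is the conditional mean of $r_t$ for the pair drawn in line 6. By (2) and Theorem 3(i), at the cost of another failure probability $\delta/5$,
$$
\sum_{\text{ordinary }t}2\,\pi\cdot\beta\le8e^9(3JS/h+L)=O(JSB). \tag{7}
$$

*The sampled curvature.* Index the ordinary rounds consecutively, and let $(a_t,p_t)$ be the arguments of Refine. Consider the quadratic form $X_t=h(a_t\cdot u-sp_t)^2$. Let $\bar X_t$ be its conditional mean just before the pair is drawn. At $s=1$ we have $\bar X_t=2h\sigma_t^2$.

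Let $P'_t$ be the form $P$ of (3) at that moment. Each $\phi_i-\phi_{i^*}$ has been represented on level 0, so Cauchy–Schwarz gives $((\phi_i-\phi_{i^*})\cdot u)^2\le\theta P'_t(u)$ for every $u\in\mathbb R^D$. Since $|p_t|\le5B$,
$$
X_t\preceq8\theta P'_t+50B^2s^2\preceq3\theta V'_t,\qquad\text{where}\quad V'_t=3P'_t+\frac{17B^2}\theta s^2+8\sum_{i\le t}\bar X_i .
$$
Lemma 3 applies with $\varepsilon=3\theta$. Using (3) and $1/\theta\le J$, we find that except with probability $\delta/5$, every admissible $u$ satisfies
$$
h\sum_t(a_t\cdot u-p_t)^2\le8JSB^2+6h\sum_t\sigma_t^2 .
$$
Lemma 2 and Theorem 3(ii) now bound the sum of $\Gamma_t$ over all rounds by
$$
\tfrac{13}2JSB^2+\sum_t\frac{\sigma_t^2}{12B}.
$$
The last term cancels against (6), and (7) bounds what remains. The failure probabilities total at most $\delta$. ∎

## 5 Additional Regret Bounds

The bounds of §4 use the structure of the features only through the spanner. Other spanners give other guarantees.

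### 5.1 Indicator features

Suppose that $d=0$ and each $\phi_{t,i}$ is a standard basis vector. This is the multinomial logit model with one utility per item. A walk from $i$ to $i'$ represents $e_i-e_{i'}$, so Lemma 1 is itself a spanner, with $S=O(n\log\log n)$ and $\Lambda=O(\log^6n)$. Theorem 5 then gives regret
$$
O\big(nB^2\log^7n\cdot\log(nTk/\delta)\big).
$$
The dependence on $T$ is a single logarithm, as in the lower bound.

### 5.2 More than two sparse features

Now let the regression features be arbitrary vectors in $\mathbb R^D$ of norm at most 2 with at most $s$ nonzero entries. Stage 3 of Theorem 2, run on all $D$ coordinates, is a spanner with $S=\tilde O(D)$ and $\Lambda=1$. If we store the vectors $A^{-1}z_j$, a query takes time $\tilde O(sD)$ and an insertion takes time $\tilde O(D^2)$. Theorem 4 gives regret $\tilde O(D(B^2+G^2))$ in total time $\tilde O(sDT+D^3)$.

We do not know whether polylogarithmic time per round is possible for $s=3$. Linear systems only slightly richer than graph Laplacians are as hard to solve as general ones [19], but this gives no lower bound for a learner like ours, which never computes a weight vector in $\mathbb R^D$.

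## 6 Related Work

Logarithmic regret for the squared loss is due to Vovk [27] and Azoury and Warmuth [4], and Hazan et al. [16] gave efficient algorithms for exp-concave losses. For the logistic loss, the exp-concavity constant is exponentially small in $B$. Foster et al. [14] showed that improper prediction avoids this dependence. The more efficient algorithms of Jézéquel et al. [17] and Agarwal et al. [2] have regret linear in $B$. These methods allow arbitrary features and have better dependence on $B$ and smaller logarithmic factors than ours, but their updates take time at least quadratic in the number of parameters.

Among methods whose cost is proportional to the size of the example, per-coordinate gradient descent [11, 24] has regret of order $\sqrt T$ in the horizon. Tang et al. [25] view Elo ratings as gradient descent and obtain regret $O(\sqrt{nT})$. Shamir and Szpankowski [23] evaluate diagonal Bayesian approximations empirically. Sketched Newton methods [20] pay for the part of the spectrum that they discard, and the data in Theorem 1 have a flat spectrum. Calandriello et al. [7] sample examples into a dictionary, as we do, but their updates involve the whole dictionary. We know of no earlier algorithm with the combined time and regret guarantees of Theorem 4 or Theorem 5.

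Our levels follow the spanner-bundle construction of spectral sparsifiers due to Koutis and Xu [18] and its dynamic version [1]. Online row sampling was studied by Cohen et al. [9]. The closest work technically is that of Goranci et al. [15], who use bundles of deterministic online spanners to sparsify graphs against an adaptive adversary. A sparsifier by itself would still leave a linear system to solve on each round. We avoid that solve by using the spanners' representations as the coordinates of the learner, and Theorem 3(ii) is what allows those coordinates to be added as the data arrive. In the offline setting, diagonal scaling in a redundant multilevel system is the idea behind the preconditioner of Bramble et al. [6].
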